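# Common-Quantile Exploration in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the rule by which MF-BPI, the model-free algorithm of Russo and Proutiere, turns an ensemble of $Q$-functions into a single table: draw one level $\xi$ and take the $\xi$-quantile of every entry. We ask whether this rule explores when the ensemble is perfect, that is, distributed as the posterior of $Q^\star$. With a uniform level, it can fail badly. On a three-branch fork with independent Beta priors, it is exponentially slower than a random walk. We then determine the worst-case sample complexity of acting greedily on such tables, with $S$ states, $A$ actions and effective horizon $H$. A uniform level costs a factor $\exp(\tilde\Theta(SH))$. The level $\xi=1-U^L$, with $U$ uniform and $L=\tilde\Theta(SH)$, finds an $\varepsilon$-optimal policy in $\tilde O(S^2AH^3/\varepsilon^2)$ episodes under every prior. Up to logarithms, no way of choosing the level does better, even with knowledge of the prior and the data.

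## 1 Introduction

An ensemble of $Q$-functions represents what a learner does not know, and there are several ways to act on it. Posterior sampling follows one member for an episode [12]. MF-BPI [1] instead draws $\xi$ uniformly in $[0,1]$ and forms the table
$$\hat Q(s,a)=\mathrm{Quantile}_\xi\big(Q_1(s,a),\dots,Q_B(s,a)\big),\tag{1}$$
with the same $\xi$ for all pairs. It then computes its exploration allocation from $\hat Q$. Russo and Proutiere liken this step to sampling from the parametric uncertainty, and leave the analysis of their bootstrap open.

An analysis must address both the quality of the ensemble and the use made of it. We isolate the second issue. *If the members are exact posterior draws of $Q^\star$, does (1) explore, and how should $\xi$ be chosen?*

There are reasons to expect a positive answer. As $B\to\infty$, each entry of $\hat Q$ has exactly its posterior law, and the shared level makes all entries optimistic together. However, the quantile of a maximum can exceed the maximum of the quantiles. Suppose that each of two risky actions pays off with probability $p$, and that they never both do. An action that postpones the choice has a high $Q^\star$-value with probability $2p$. When $p<1-\xi<2p$, the table is optimistic about postponing and pessimistic about both risky actions. The learner postpones, observes nothing, and faces the same posterior again. The question is how many levels can be affected at once.

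We make three contributions. (1) We show that (1), combined with the allocation of MF-BPI, needs exponential time on a deterministic fork with a product prior. (2) We construct a prior under which the greedy learner observes nothing informative unless $1-\xi<e^{-SH/150}$, and under which every rule for choosing $\xi$ needs $\Omega(S^2AH^3/\varepsilon^2)$ episodes. (3) We prove that both bounds are tight up to logarithms, and that a prior-independent change of the law of $\xi$ attains the optimal rate.

## 2 Related Work

**Quantiles and shared randomness.** In bandits, Bayes-UCB [8] plays the arm with the largest posterior quantile, and RandUCB [16] scales all confidence widths by one random number. In MDPs, Bayes-UCBVI [15] takes a quantile inside each Bellman backup, and Xiong et al. [17] insert one shared random seed into all backups. Both have near-optimal regret. Their tables satisfy a Bellman recursion by construction, whereas (1) does not. Cassel and Rosenberg [4] obtain optimal regret from a fixed quantile of an ensemble, whose members are frequentist estimates rather than posterior draws of $Q^\star$. Entrywise optimism over ensembles is also used in deep RL [5]. We know of no earlier sample complexity bound, upper or lower, for acting on the posterior quantiles of $Q^\star$ itself in an MDP.

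**Exploring with marginal posteriors.** Osband and Van Roy [13] criticize additive bonuses for misjudging the posterior spread of values. Our learner has this spread exactly right. Janz et al. [7] show that sampling entries independently, from symmetric laws with a common center in each state, can take exponential time. Tarbouriech et al. [14] show that sampling actions by their marginal probability of being optimal can fail. Both failures come from independent randomization across states, which (1) avoids. The failure here is closer to that of the QMDP heuristic [10], which values actions as if all uncertainty were about to disappear. On the positive side, O'Donoghue [11] proves a Bellman inequality for the cumulant generating functions of the marginals of $Q^\star$. Our inequality (7) is a counterpart for quantiles, in which the level shifts at every step.

## 3 Preliminaries

**Markov decision process.** An MDP $\phi$ has $S$ states, at most $A$ actions per state, transitions $P$, rewards in $[0,1]$ with means $r$, and discount $\gamma$. We set $H=1/(1-\gamma)$. The value of a policy is $V^\pi$, and the optimal values are $V^\star$ and $Q^\star$. We write $Pf(s,a)$ and $\mathrm{Var}_{sa}[f]$ for the mean and variance of $f$ at the next state. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(SAH/\varepsilon)$.

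**Policy identification.** The MDP is drawn from a known prior $\mu$. Except in Section 4.1, interaction is in episodes. An episode starts in $s_0$, and after each observed transition it ends with probability $1-\gamma$. After $K$ episodes, the learner recommends a policy $\hat\pi$, which may be any randomized function of the data. Its error is
$$R_K=\mathbb E\big[V^\star(s_0)-V^{\hat\pi}(s_0)\big],$$
where the expectation includes $\phi\sim\mu$.

**Quantile learners.** We write $\xi=1-e^{-\ell}$ and call $\ell>0$ the *depth*. Let $\mu_k$ be the posterior before episode $k$. The version of (1) with $B=\infty$ is
$$q_\ell(s,a)=\min\{x:\ \mu_k(Q^\star(s,a)>x)\le e^{-\ell}\}.$$
Thus
$$q_\ell(s,a)>x\iff\mu_k(Q^\star(s,a)>x)>e^{-\ell}.\tag{2}$$
Let $v_\ell(s)=\max_aq_\ell(s,a)$, and let $\pi_\ell$ be greedy for $q_\ell$, with ties broken in a fixed order. We add the index $k$ when needed.

A *quantile learner* chooses a depth $\ell_k$, as a randomized function of the prior and the past, and follows $\pi_{k,\ell_k}$ throughout episode $k$. We denote by $\mathrm{QS}(L)$ the learner that uses $\xi=1-U^L$ with a fresh uniform $U$. Its depths are exponential with mean $L$. The level used in [1] corresponds to $L=1$.

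## 4 Limits of Common-Quantile Exploration

### 4.1 Example on a forked river

We start with a deterministic, three-branch relative of the Forked RiverSwim of [1]. It has a hub and states $(i,j)$, for $i\in\{1,2,3\}$ and $1\le j\le d$, with $(i,0)$ denoting the hub. At the hub, action $i$ enters branch $i$. Elsewhere, the actions are *forward* and *back*. At the tip $(i,d)$, *forward* stays in place and pays a Bernoulli reward of mean $\theta_i$. All other rewards are zero. The $\theta_i$ are independent $\mathrm{Beta}(1,d)$ variables. This MDP is communicating and almost surely has a unique optimal policy, as assumed in [1].

The learner follows a single trajectory from the hub. It forms (1), with linear interpolation, from $B$ independent posterior draws of $Q^\star$ and a uniform $\xi$. The draws and the level may be renewed on any fixed schedule, from every step to never.

**Theorem 4.1.** *Let $d\ge2$, $H\ge32d^2$ and $2\le B\le\infty$. Suppose that, outside the hub, the learner plays an action with a strictly smaller entry of $\hat Q$ with probability at most $1/3$. Then it reaches a tip within $T$ steps with probability at most*
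$$T\Big(14\cdot2^{-d}+1728\,dH^2\,\frac{\log(eB)}{B}\Big),$$
*where the second term is zero for $B=\infty$.*

The hypothesis holds for the allocation of MF-BPI [1, Proposition 5.1], with any regularization $\lambda>0$. Since transitions are deterministic, the central moments of the next-state value vanish in every posterior draw. Let $\Delta$ denote the gaps of $\hat Q$. A non-greedy pair then has weight $w_{sa}=2/(\Delta(s,a)+\lambda)^2$, and a greedy pair has weight
$$\Big(\frac{4(1+\gamma)^2H^2}{(\Delta_{\min}+\lambda)^2}\cdot\frac1S\sum_{(s',a')\text{ non-greedy}}w_{s'a'}\Big)^{1/2}\ \ge\ H\sqrt{2/S}\;w_{sa}.$$
Each non-greedy action therefore has probability at most $\sqrt{S/2}/H\le1/(32d)$. The hypothesis still holds after mixing in the uniform policy with weight up to $1/2$.

With exact quantiles, the learner thus needs $\Omega(2^d)$ steps to observe anything. A uniform random walk reaches a tip in $d^2$ steps on average. The same allocation, computed from a *single* posterior draw held for $d$ steps, reaches a tip with probability at least $15/16$. Enlarging a perfect ensemble can therefore destroy exploration. The reason is that moving back approaches two unknown rewards, while moving forward approaches only one.

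### 4.2 A lower bound for every choice of level

One might hope to repair the rule with a more optimistic level. The next theorem shows how extreme that level must be, and what it costs.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. For all $S\ge30$, $A\ge3$, $H\ge2\log_2S$ and $0<\varepsilon\le1/70$, there is a prior such that every quantile learner satisfying*
$$\mathbb P\big(\ell_k>SH/150\ \big|\ \text{past}\big)\le\alpha\quad\text{for all }k\le K,\qquad\text{and}\qquad\alpha K\le c\,\frac{S^2AH^3}{\varepsilon^2},$$
*has $R_K>\varepsilon$, whatever policy it recommends.*

Taking $\alpha=1$ covers all quantile learners. For $\mathrm{QS}(L)$ we may take $\alpha=e^{-SH/(150L)}$. Taking $\alpha=0$ shows that the Bayes-UCB schedule $\xi_k=1-1/(k+1)$ fails as long as $K+1\le e^{SH/150}$.

The construction has two ingredients. First, waiting one step loses only a fraction $1/H$ of the value, so one state can hold the learner over a range of $\Theta(H)$ depths. We arrange $\Theta(S)$ such states to cover consecutive ranges. Second, a learner deep enough to pass them is attracted by hypotheses of posterior mass $e^{-\Theta(SH)}$. It must refute $\Theta(SA)$ hypotheses to that precision before it tries anything useful.

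## 5 Exploration with Deep Quantiles

We now show that no prior is substantially worse. Fix $\varepsilon\in(0,1]$, and set
$$\eta=\frac{\varepsilon}{52},\qquad h=\Big\lceil H\log\frac H\eta\Big\rceil,\qquad\kappa=\log(SA+1),\qquad\ell_0=\log\frac{SAH}{\eta},$$
$$L_\star=2\ell_0+4\kappa Sh\log(1+H/\eta)=\tilde\Theta(SH).$$

A union bound controls $q_\ell$ by a Bellman backup of $v_{\ell+\kappa}$. This is useful at depths where $v_{\ell+\kappa}$ is close to $v_\ell$. We call $\ell\in[\ell_0,L_\star]$ *regular* if
$$v_{\ell+\kappa}(s)-v_\ell(s)\le\frac{v_\ell(s)-v_{\ell_0}(s)+\eta}{h}\qquad\text{for all }s.\tag{3}$$

**Lemma 5.1.** *For every posterior, the regular depths have Lebesgue measure at least $L_\star/2$.*

A depth spread over $[0,L_\star]$ is therefore regular with constant probability. This leads to the following algorithm, which accesses the posterior only through the quantiles of $Q^\star$.

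> **Algorithm 1: $\mathrm{QS}(L)$**
>
> **Require:** $L$, $K$, $\varepsilon$.
> 1. For $k=1,\dots,K$: draw $U$ uniformly in $[0,1]$, set $\ell_k=L\log(1/U)$, and follow $\pi_{k,\ell_k}$ for one episode.
> 2. Draw $k$ uniformly in $\{1,\dots,K\}$, and draw $\ell$ uniformly among the regular depths of $\mu_k$.
> 3. Recommend $\pi_{k,\ell}$.

**Theorem 5.2.** *Suppose that the depths are drawn independently from a density that is at least $\rho>0$ on $(0,L_\star]$, and that the recommendation follows steps 2 and 3. For an absolute constant $C$ and every prior, $R_K\le\varepsilon$ whenever*
$$K\ge C\,\frac{SAHh}{\rho\,\varepsilon^2}\,\log^2\frac{SAH}{\rho\,\varepsilon}.$$

For $\mathrm{QS}(L)$, we have $1/\rho=Le^{L_\star/L}$. Let $K_\varepsilon$ be the least number of episodes after which a given learner can achieve $R_K\le\varepsilon$ under every prior. Combining the two theorems gives our main conclusion.

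**Corollary 5.3.** *In the parameter range of Theorem 4.2, for $1\le L\le L_\star$,*
$$c\,e^{SH/(150L)}\,\frac{S^2AH^3}{\varepsilon^2}\ \le\ K_\varepsilon(\mathrm{QS}(L))\ \le\ e^{2L_\star/L}\;\tilde O\Big(\frac{S^2AH^3}{\varepsilon^2}\Big).$$
*The best value of $K_\varepsilon$ over all quantile learners is $\tilde\Theta(S^2AH^3/\varepsilon^2)$, and $\mathrm{QS}(L_\star)$ attains it.*

For comparison, Zhang et al. [18] obtain regret $\tilde O(\sqrt{SAK}+S^2A)$ in time-homogeneous episodic MDPs with total reward at most one. Truncating our episodes after $h$ steps and rescaling gives $\tilde O(SAH^2/\varepsilon^2)$ episodes when $\varepsilon\le H/S$. The best quantile learner needs $\tilde\Theta(SH)$ times this number.

Theorem 5.2 remains true, with $\rho$ halved, if a fair coin decides before each episode whether to follow $\pi_{k,\ell_k}$ or an arbitrary other strategy. Deep greedy episodes can thus be interleaved with the allocation of MF-BPI.

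## 6 Conclusions

Correct marginals and a shared level do not make a table behave like a posterior draw. In the worst case, the greedy learner needs tail probabilities as small as $e^{-\tilde\Theta(SH)}$. Randomizing the logarithm of the tail probability over this range gives polynomial sample complexity under every prior, at the best rate available to a quantile learner.

# Appendix

We first state the limits of the results, and then prove them in the order in which they appear.

### Limitations

- **Ideal ensembles.** We analyze posterior draws, not ensembles trained by $Q$-learning. Theorem 4.1 is uninformative at the ensemble sizes used in [1], and does not contradict the experiments there.
- **Greedy play.** Theorems 4.2 and 5.2 concern greedy play with one level per episode. Theorem 4.1 also covers the allocation of MF-BPI and levels redrawn at every step.
- **Priors.** The prior of Theorem 4.2 is correlated across pairs. Exponential failure already occurs for product priors, by Theorem 4.1, but we do not determine the sharp rates in that class.

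## A Proofs

### A.1 Proof of Theorem 4.1

Until a tip is reached, the posterior equals the prior. We may therefore generate the tables for all steps in advance. Say that a table *points inward* if it strictly prefers *back* at every $(i,j)$ with $1\le j<d$.

**The law of the optimal values.** An optimal policy walks to one tip and stays there. Hence $V^\star(i,j)=H\gamma^dX_{i,j}$, where
$$X_{i,j}=\max\Big(\gamma^{-j}\theta_i,\ \gamma^j\max_{i'\ne i}\theta_{i'}\Big).$$
For $1\le j<d$, the $Q^\star$-values of *forward* and *back* are $\gamma V^\star(i,j+1)$ and $\gamma V^\star(i,j-1)$.

Let $F(y)=1-(1-y)^d$ be the distribution function of $\theta_i$, extended by $1$ for $y>1$. Let $\tau=\log(1/\gamma)\in[1/H,2/H]$, so that $d\tau\le1/(16d)$. The distribution function of $X_{i,j}$ is $\Phi(j\tau,\cdot)$, where
$$\Phi(t,x)=F(e^{-t}x)\,F(e^tx)^2.$$
With $\operatorname{logit}p=\log(p/(1-p))$, we claim that
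$$\partial_t\operatorname{logit}\Phi(t,x)\ge1/6\qquad\text{for }0\le t\le d\tau,\quad0<x\le3/5.\tag{4}$$

Put $y=e^{-t}x$, $y'=e^tx<1$ and $\chi(y)=yF'(y)/F(y)$. Then $\partial_t\log\Phi=2\chi(y')-\chi(y)$. By concavity, $y/F(y)$ is nondecreasing, so
$$\frac{\chi(y')}{\chi(y)}\ge\Big(\frac{1-y'}{1-y}\Big)^{d-1}\ge(1-3\sinh t)^{d-1}\ge1-4dt\ge\frac34.$$
Since $F(y)\le dy$, we also have $\chi(y)\ge(1-y)^{d-1}\ge1-F(y)\ge(1-\Phi)/3$. Thus $\partial_t\log\Phi\ge\chi(y)/2\ge(1-\Phi)/6$, which is (4).

**Exact quantiles.** Let $X_0=\max_i\theta_i$, so that $\mathbb P(X_0>1/2)\le3\cdot2^{-d}$. If $\xi\le\Phi(0,1/2)$, then (4) shows that the $\xi$-quantile of $X_{i,j}$ strictly decreases in $j$. For $B=\infty$, the table therefore points inward except with probability at most $3\cdot2^{-d}$.

**Finite ensembles.** Let $X^{(r)}_{i,j}$ be the $r$-th order statistic over the ensemble. Call $r$ *bad* if $X^{(r)}_{i,j+1}\ge X^{(r)}_{i,j-1}$ for some $i$ and some $1\le j<d$. Set $Z_{i,j}=\operatorname{logit}\Phi(j\tau,X^{(r)}_{i,j})$.

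If $X_0^{(r)}\le1/2$, then all $X^{(r)}_{i,j}$ are at most $e^{d\tau}/2\le3/5$. In this case, by (4), a bad rank has $Z_{i,j+1}-Z_{i,j-1}\ge1/(3H)$ for some $(i,j)$.

Every $Z_{i,j}$ is the logit of a $\mathrm{Beta}(r,B+1-r)$ variable. These logits share the same mean, and their variance is
$$\sum_{n\ge r}n^{-2}+\sum_{n\ge B+1-r}n^{-2}\ \le\ s_r:=\frac2r+\frac2{B+1-r}.$$
A difference of two of them has variance at most $4s_r$. By Chebyshev's inequality, it reaches $1/(3H)$ with probability at most $36H^2s_r$. Moreover, $\sum_r\mathbb P(X_0^{(r)}>1/2)=B\,\mathbb P(X_0>1/2)$ and $\sum_rs_r\le4\log(eB)$. The expected number of bad ranks is therefore at most
$$3B2^{-d}+432\,dH^2\log(eB).$$

The table interpolates between ranks $r$ and $r+1$, with $r$ uniform on $\{1,\dots,B-1\}$ and the same weights in all entries. It points inward if neither rank is bad. Multiplying the last display by $2/(B-1)\le4/B$, it fails to do so with probability at most
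$$12\cdot2^{-d}+1728\,dH^2\log(eB)/B.$$

**The hitting time.** Condition on the tables, and suppose that the first $T$ all point inward. Let $j_t$ be the distance to the hub at time $t$. The quantity $2^{j_t}$ has nonpositive drift inside a branch, and increases by one at the hub. Optional stopping shows that a tip is reached with probability at most $(T+1)2^{-d}\le2T2^{-d}$. A union bound over the $T$ tables completes the proof. ∎

### A.2 Proof of Theorem 4.2

Let $m=2^D$ be the largest power of two with $15m\le S$. Then $m\ge2$ and $m>S/30$. Also $D+3\le\log_2S\le H/2$, so $\gamma^{D+3}\ge1/2$. Set
$$G=5\varepsilon,\qquad G_j=G(1+j/m)\quad(0\le j<m),\qquad w=H/5,\qquad L_0=mw,\qquad n=mA.$$
We have $w>1.9$, $L_0>3.8$ and $L_0>SH/150$.

#### A.2.1 The construction

Rewards are deterministic and known, and equal $1/2$ unless stated otherwise. We subtract $H/2$ from all values.

There are two absorbing states, with rewards $1$ and $0$. A *lottery of value $x$* is an action that leads to the first with probability $1/2+x/(\gamma H)$, and otherwise to the second. Its $Q^\star$-value is $x$. The other states are as follows.

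- **Entry tree.** A complete binary tree of $m-1$ states, with deterministic moves, is rooted at $s_0$. Its bottom actions are labeled $j=0,\dots,m-1$. Action $j$ leads to the gate $x_{j,+}$ or $x_{j,-}$, with probability $1/2$ each.
- **Gates.** At $x_{j,\pm}$, the action *wait* stays in place. For $i\in\{1,2\}$, the action $\mathit{go}_i$ has reward $1/2-7G\ge0$ and leads to the switch $z_{j,\pm,i,p}$, with $p$ uniform in $\{1,2\}$.
- **Switches.** At $z_{j,\pm,i,p}$, the action *test* is a lottery of value $X_{j,\pm,i}$. The action *divert* leads to the root of pool $p$.
- **Pools.** Each of the two pools is a complete binary tree with $m$ leaf states and deterministic moves. Each leaf offers $A$ lotteries, so each pool has $n$.

This uses $15m-1$ states. Any remaining states are unreachable. Only the lottery values are unknown, and the prior has three parts.

For $p\in\{1,2\}$, the event $\mathcal P_p$ has probability $1/4$. On it, one uniformly chosen lottery of pool $p$ has value $13G\gamma^{-D-2}$. All other lotteries, including the tests, have value $0$.

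The event $\mathcal G$ has probability $1/2$. On it, all pool lotteries have value $0$. Draw independently $Y\sim\mathrm{Exp}(1)$, a uniform sign $\sigma$, and a uniform $i^\star\in\{1,2\}$. Put
$$y_{j,\pm}=G_j\big(2\pm\sigma\min\{Y/w-j,\,1\}\big)\mathbf 1\{Y>jw\},\qquad X_{j,\pm,i}=\frac{7G+y_{j,\pm}}{\gamma}\,\mathbf 1\{i=i^\star,\ Y>jw\}.$$
Test values are at most $(7G+3G_{m-1})/\gamma<13G/\gamma$. Every lottery probability is within
$$u:=\frac{13G}{\gamma^{D+3}H}\le\frac{26G}H\le\frac14$$
of $1/2$. Backward induction gives the following $Q^\star$-values.

| Action | On $\mathcal P_1\cup\mathcal P_2$ | On $\mathcal G$ |
|---|---|---|
| *divert* to pool $p$ | $(13G/\gamma)\mathbf 1_{\mathcal P_p}$ | $0$ |
| *test* | $0$ | $X_{j,\pm,i}$ |
| $\mathit{go}_i$ at $x_{j,\pm}$ | $-G/2$ | $y_{j,\pm}$ if $i=i^\star$ and $Y>jw$; otherwise $-7G$ |
| *wait* at $x_{j,\pm}$ | $0$ | $\gamma y_{j,\pm}$ |
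| entry action $j$ | $0$ | $2\gamma G_j\mathbf 1\{Y>jw\}$ |

#### A.2.2 The greedy policy before the first test

Consider an episode $k$ before which no test has been played. Given $\mathcal G$ and the data, $(Y,\sigma,i^\star)$ still has its prior law. For a depth $\ell$, put $\ell'=\ell+\log\mu_k(\mathcal G)\le\ell$.

**Lemma A.1.** *If $\ell'\le L_0$, then $\pi_\ell$ walks to a gate and waits there.*

*Proof.* By (2), if $Q^\star(s,a)\le x$ outside $\mathcal G$, then
$$q_\ell(s,a)>x\iff\mu\big(Q^\star(s,a)>x\mid\mathcal G\big)>e^{-\ell'}.\tag{5}$$

We first show that the gate $x_{j,\pm}$ reached by $\pi_\ell$ satisfies $t:=\ell'-jw\le w$. This is immediate if $\ell'\le0$. Otherwise, let $j$ be the largest index with $jw<\ell'$. In the entry tree, an action leading to a set $J$ of labels has, on $\mathcal G$, the value
$$2\gamma^b\max_{j'\in J}G_{j'}\mathbf 1\{Y>j'w\},$$
where $b$ depends only on the state. By (5), its quantile is $2\gamma^b\max\{G_{j'}:j'\in J,\ j'\le j\}$, or $0$ if this set is empty. Since the $G_{j'}$ increase strictly, $\pi_\ell$ selects label $j$, and $t\le w$.

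We next show that *wait* is strictly preferred whenever $t\le w$. If $t\le\log2$, the event $Q^\star(\mathit{go}_i)>-G/2$ has conditional probability $e^{-jw}/2\le e^{-\ell'}$. Hence
$$q_\ell(\mathit{go}_i)\le-G/2<0\le q_\ell(\mathit{wait}).$$

Suppose that $\log2<t\le w$. Given $Y>jw$, the variable $Z=\pm\sigma(Y-jw)$ is standard Laplace, and $y_{j,\pm}$ equals $G_j(2+Z/w)$ clipped to $[G_j,3G_j]$. We have $\mathbb P(Z>z)\le e^{-z}/2$ for all real $z$, with equality for $z\ge0$. The action $\mathit{go}_i$ also requires $i=i^\star$, which halves its tail probability. Thus (5) gives
$$q_\ell(\mathit{wait})=\gamma G_j\Big(2+\frac{t-\log2}w\Big),\qquad q_\ell(\mathit{go}_i)\le G_j\Big(2+\frac{t-2\log2}w\Big).$$
The difference is at least $G_j\big((\log2)/w-3/H\big)=G_j(5\log2-3)/H>0$. ∎

**Lemma A.2.** *If the first test is played in episode $k$, then $\mu_k(\mathcal P_p)<e^{-L_0}\mu_k(\mathcal G)$ for some $p$.*

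*Proof.* Let $\ell$ be the depth used, and let $p$ be the pool index of the switch where the test is played. If $\mu_k(\mathcal P_p)>e^{-\ell}$, then *divert* has quantile $13G/\gamma$, which exceeds that of *test*. Hence $\mu_k(\mathcal P_p)\le e^{-\ell}=e^{-\ell'}\mu_k(\mathcal G)$. Lemma A.1 gives $\ell'>L_0$. ∎

#### A.2.3 The time of the first test

Let $k_0$ be the episode of the first test. For a pool lottery $a$, let $\Lambda_{a,k}$ be the product, over its plays before episode $k$, of $1+2u$ for a win and $1-2u$ for a loss. Put
$$M_{p,k}=\prod_{a\in\text{pool }p}\Lambda_{a,\,k\wedge k_0}^{-1}.$$
For $k\le k_0$, Bayes' rule and the inequality of arithmetic and geometric means give
$$\frac{\mu_k(\mathcal P_p)}{\mu_k(\mathcal G)}=\frac1{2n}\sum_{a\in\text{pool }p}\Lambda_{a,k}\ge\frac12M_{p,k}^{-1/n}.$$
By Lemma A.2, if $k_0$ is finite, then $M_{p,k_0}>e^{n(L_0-\log2)}\ge e^{3nL_0/4}$ for some $p$.

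Now condition on $\mathcal G$, so that all pool lotteries are fair. An episode contains at most one lottery. By Lemma A.1, an episode $k\le k_0$ contains one only if $\ell_k>L_0$, which has conditional probability at most $\alpha$. A play in pool $p$ multiplies $M_{p,k}$ by a factor of mean $1/(1-4u^2)\le1+8u^2$. Thus $M_{p,k}e^{-8\alpha u^2(k-1)}$ is a nonnegative supermartingale starting at $1$. The maximal inequality yields
$$\mathbb P(k_0\le K\mid\mathcal G)\le2\exp\big(8\alpha u^2K-3nL_0/4\big).$$
If $\alpha K\le nL_0/(32u^2)$, this is at most $2e^{-nL_0/2}<1/2$. Since $n>SA/30$, $L_0>SH/150$ and $u\le130\varepsilon/H$, the hypothesis implies this condition for a small absolute $c$.

The event $\mathcal G\cap\{k_0>K\}$ therefore has probability at least $1/4$. Given this event, $(Y,\sigma,i^\star)$ has its prior law and is independent of $\hat\pi$.

A trajectory contains at most one test, so the value of any fixed policy is affine in the test values. Each test value has conditional mean at most $13G/(2\gamma)$. With these means substituted, every $\mathit{go}$ action is worth at most $-G/2$, and no policy has positive value at $s_0$. The conditional mean of $V^{\hat\pi}(s_0)$ is thus at most $0$.

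On $\mathcal G$, entry action $0$ gives $V^\star(s_0)\ge2\gamma^DG\ge G$. Since the error is always nonnegative, $R_K\ge G/4>\varepsilon$. ∎

### A.3 Proof of Lemma 5.1

The argument is of the region-growing type [9]: a bounded monotone function cannot grow quickly at many scales. For $\ell\ge\ell_0$, let
$$\Psi(\ell)=\sum_s\log\big(v_\ell(s)-v_{\ell_0}(s)+\eta\big).$$
This function is nondecreasing, with total increase at most $S\log(1+H/\eta)$. Hence
$$\int_{\ell_0}^{L_\star}\big(\Psi(\ell+\kappa)-\Psi(\ell)\big)\,d\ell\le\kappa S\log(1+H/\eta).$$
Where (3) fails, the integrand is at least $\log(1+1/h)\ge1/(2h)$. These depths have measure at most $2\kappa Sh\log(1+H/\eta)=L_\star/2-\ell_0$. The rest of $[\ell_0,L_\star]$ has measure at least $L_\star/2$. ∎

### A.4 Proof of Theorem 5.2

Besides regular depths, the proof uses three known devices. We use frequentist confidence sets in a Bayesian analysis, as in [12]. We use a Hellinger bound related to those in [1, 2]. We also use the total-variance and $(1+1/h)$-recursion arguments of [3].

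#### A.4.1 Confidence sets

Let $n_k(s,a)$ count the visits in episode $k$, and put
$$N_k(s,a)=\sum_{j<k}\min\{n_j(s,a),h\},\qquad\beta=2L_\star+2S\log(Kh+1),\qquad b_k=\frac{6\beta}{N_k+\beta}.$$
Note that $\beta\ge h\ge H$. Let $\hat P$ and $\hat r$ be the empirical estimates from the first $N_k(s,a)$ samples of each pair. Let $\mathcal C_k$ contain the MDPs $\psi$ for which, at every pair with $N_k\ge1$,
$$N_k\big\|\sqrt{\hat P}-\sqrt{P_\psi}\big\|_2^2\le\beta\qquad\text{and}\qquad N_k(\hat r-r_\psi)^2\le\beta.$$

For $n$ independent samples from a law $P$ on $S$ points, $\mathbb P(n\,\mathrm{KL}(\hat P,P)>\beta)\le(n+1)^Se^{-\beta}$ [6, Theorem 11.2.1]. Also, $\|\sqrt{\hat P}-\sqrt P\|_2^2\le\mathrm{KL}(\hat P,P)$. Hoeffding's inequality and a union bound over pairs and $n\le Kh$ then give
$$\mathbb P(\phi\notin\mathcal C_k)\le2SA(Kh+1)^{S+1}e^{-\beta}\le\frac\eta H\,e^{-L_\star-\kappa}.$$

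Let $\mathcal E_k$ be the event on which
$$\phi\in\mathcal C_k,\qquad\mu_k(\mathcal C_k^c)\le e^{-L_\star-\kappa},\qquad Q_\phi^\star\le q_{\ell_0}\ \text{entrywise}.$$
Each condition fails with probability at most $\eta/H$. For the second, use Markov's inequality and $\mathbb E[\mu_k(\mathcal C_k^c)]=\mathbb P(\phi\notin\mathcal C_k)$. For the third, use $SAe^{-\ell_0}=\eta/H$. Hence $\mathbb P(\mathcal E_k^c)\le3\eta/H$.

Suppose that $\phi,\psi\in\mathcal C_k$. Fix a pair, and put $\delta=\sqrt{P_\psi}-\sqrt P$. Both $\|\delta\|_2^2$ and $(r_\psi-r)^2$ are at most $\min\{2,4\beta/N_k\}\le b_k$. We have $P_\psi-P=2\sqrt P\,\delta+\delta^2$ coordinatewise. For $f$ with values in $[0,H]$, centering $f$ at $Pf$ and applying Cauchy–Schwarz gives
$$(P_\psi-P)f\le2\sqrt{b_k\mathrm{Var}_{sa}[f]}+Hb_k.\tag{6}$$
Here and below, unlabeled quantities refer to the true MDP $\phi$.

#### A.4.2 The error at a regular depth

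Let $\nu^\pi(s,a)=\sum_t\gamma^t\mathbb P^\pi(s_t=s,a_t=a)$ be the expected number of visits in an episode. Its total mass is $H$. Put
$$W_k(\ell)=\sum_{s,a}\nu^{\pi_{k,\ell}}(s,a)\,b_k(s,a).$$

**Lemma A.3.** *On $\mathcal E_k$, every regular depth $\ell$ satisfies*
$$V^\star(s_0)-V^{\pi_\ell}(s_0)\le23\Big(H\sqrt{W_k(\ell)}+hH\,W_k(\ell)+\eta\Big).$$

*Proof.* Write $\pi=\pi_\ell$, $b=b_k$ and $v'=v_{\ell+\kappa}$. Outside a set of posterior mass at most $(SA+1)e^{-\ell-\kappa}=e^{-\ell}$, an MDP $\psi$ belongs to $\mathcal C_k$ and satisfies $V_\psi^\star\le v'$. For such a $\psi$, we have $Q_\psi^\star\le r_\psi+\gamma P_\psi v'$. By (2) and (6),
$$q_\ell\le r+\sqrt b+\gamma\Big(Pv'+2\sqrt{b\,\mathrm{Var}_{sa}[v']}+Hb\Big).\tag{7}$$

On $\mathcal E_k$, we have $0\le V^\pi\le V^\star\le v_{\ell_0}\le v_\ell\le v'\le H$. Put $g=v_\ell-V^\pi$ and $g'=v'-V^\pi$. Regularity gives
$$g'\le(1+1/h)g+\eta/h.$$
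Since $0\le v'-V^\star\le g'\le H$, we have $\mathrm{Var}_{sa}[v'-V^\star]\le H\,Pg'$. The triangle inequality for standard deviations, followed by $2\sqrt{bH\,Pg'}\le Pg'/h+hHb$, gives
$$2\sqrt{b\,\mathrm{Var}_{sa}[v']}\le2\sqrt{b\,\mathrm{Var}_{sa}[V^\star]}+Pg'/h+hHb.$$

Apply (7) at $a=\pi(s)$ and subtract $V^\pi=r+\gamma PV^\pi$. This yields
$$g\le\gamma(1+1/h)^2P^\pi g+\zeta+2\eta/h,\qquad\zeta:=\sqrt b+2\gamma\sqrt{b\,\mathrm{Var}_{sa}[V^\star]}+2hHb.$$
Iterate $h$ times, using $(1+1/h)^{2h}\le e^2$ and $\gamma^hH\le\eta$:
$$V^\star(s_0)-V^\pi(s_0)\le g(s_0)\le e^2\Big(\sum_{s,a}\nu^\pi\zeta+3\eta\Big).\tag{8}$$

It remains to sum the variances. Since $0\le\gamma PV^\star(s,a)\le V^\star(s)\le H$,
$$\gamma^2\mathrm{Var}_{sa}[V^\star]\le\big[\gamma P(V^{\star2})(s,a)-V^\star(s)^2\big]+2H\big[V^\star(s)-\gamma PV^\star(s,a)\big].$$
For every $f$, we have $\sum_{s,a}\nu^\pi(s,a)\big(f(s)-\gamma Pf(s,a)\big)=f(s_0)$. Consequently,
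$$\sum_{s,a}\nu^\pi\,\gamma^2\mathrm{Var}_{sa}[V^\star]\le2HV^\star(s_0)-V^\star(s_0)^2\le H^2.$$
Cauchy–Schwarz now gives $\sum\nu^\pi\zeta\le3H\sqrt{W_k(\ell)}+2hH\,W_k(\ell)$. Substitute this in (8) and use $3e^2<23$. ∎

#### A.4.3 Summing over episodes

After the $h$-th visit to a pair within an episode, the expected number of remaining steps is at most $H\le h$. Conditionally on $\phi$ and the past, and for any strategy, it follows that
$$\mathbb E[(n_k-h)^+]\le h\,\mathbb P(n_k\ge h)\le\mathbb E[\min\{n_k,h\}].$$
Hence $\mathbb E[n_k]\le2\,\mathbb E[N_{k+1}-N_k]$ under the same conditioning. Using $h\le\beta$ and $x\le2\log(1+x)$ on $[0,1]$, we obtain
$$\mathbb E\sum_{k\le K}\sum_{s,a}n_kb_k\le12\beta\;\mathbb E\sum_{s,a}\sum_{k\le K}\frac{N_{k+1}-N_k}{N_k+\beta}\le24\,\beta SA\log(1+K).\tag{9}$$

The assumption on the depths enters only through the inequality
$$\mathbb E\Big[\sum_{s,a}n_kb_k\ \Big|\ \phi,\text{ past}\Big]\ge\rho\int_0^{L_\star}W_k(\ell)\,d\ell.\tag{10}$$
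This also justifies the remark on interleaving in Section 5.

Let $(k,\ell)$ be the pair drawn in step 2 of Algorithm 1. By Lemma 5.1, the conditional density of $\ell$ is at most $2/L_\star$. Combining (9), (10) and $\beta/L_\star\le2+\log(Kh+1)$ gives
$$\overline W:=\mathbb E[W_k(\ell)]\le\frac{48\,SA\,\big(2+\log(Kh+1)\big)\log(1+K)}{\rho K}.$$

The event $\mathcal E_k^c$ contributes at most $3\eta$ to the error. Lemma A.3 and Jensen's inequality therefore give
$$R_K\le23\Big(H\sqrt{\overline W}+hH\,\overline W\Big)+26\eta.$$
For a large enough $C$, the assumption on $K$ ensures $\overline W\le\varepsilon^2/(10^4hH)$. The first term is then below $\varepsilon/2$, and the second equals $\varepsilon/2$. ∎
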